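# On the Number of Heads Needed for Uniformly Calibrated Random Network Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random network distillation (RND) measures novelty by the error of a predictor trained to imitate a fixed target. Zanger et al. (2026) showed that, at infinite width, a suitable target turns this error into an unbiased estimate of a Bayesian posterior variance. They fix the training set in advance, whereas an exploring agent chooses its data using the RND signal. We determine how many output heads are needed for the equivalence to hold on all training sets of at most $N$ points simultaneously. For ReLU networks of any fixed depth $L\ge2$ and input dimension $d\ge3$, the answer is $\Theta(N\log N)$. (1) Whatever the target, tracking the posterior variance within a factor $D$ requires $\Omega((N/D)\log(N/D))$ heads. (2) A multiscale target with $O(\eta^{-3}N\log(N/\eta))$ heads has relative error at most $\eta$ on every such training set and at every test point, with no separation assumption. The Bayesian target of Zanger et al. attains the optimal order on polynomially fine grids, but on a continuous domain it fails for every finite number of heads.

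## 1 Introduction

RND (Burda et al., 2019) is attractive because one network with $K$ output heads takes the place of an ensemble. Zanger et al. (2026) justified this in the neural tangent kernel (NTK) limit. They also designed a target for which the $K$ errors are independent draws from the centered posterior of the Gaussian process (GP) whose kernel is the NTK. On a fixed training set, $O(\log N)$ heads therefore estimate the posterior variance to constant relative accuracy at polynomially many test points.

Their paper leaves two directions open. One is online use, where the training set is no longer fixed. The other is *target engineering*, the deliberate design of the target function. Together they raise a question: can a well-designed target keep a small RND model calibrated however its data are chosen?

We answer this question up to constant factors. Our contributions are:

1. *A lower bound for all targets:* Calibration within a constant factor on all $N$-point training sets requires $\Omega(N\log N)$ heads. The target may be random or deterministic and may depend on the predictor's initialization.
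2. *Failure under a simple selection rule:* Keeping only those pairs of inputs along which the novelty signal increases can inflate the Bayesian RND signal by a factor of order $N/K$, at a point far from the data.
3. *A matching target:* We construct a target with $O(N\log N)$ heads that is calibrated, to any fixed accuracy, on all $N$-point training sets in a continuous domain.

## 2 Preliminaries

Inputs lie in the closed unit ball $\Omega\subset\mathbb R^d$, with $d\ge3$. We use the NTK parametrization of Zanger et al., with ReLU activation, $L\ge2$ layers and scales $\sigma_w,\sigma_b>0$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d,L,\sigma_w,\sigma_b$.

**The neural tangent kernel.** The NTK is $\Theta=\Theta^L$, given by the following recursion (Cho and Saul, 2009; Jacot et al., 2018). Start from $\Theta^1=\kappa^1=\sigma_b^2+\sigma_w^2\,x\cdot y/d$. With $q_l(x)=\kappa^l(x,x)$ and $\cos\theta_l=\kappa^l(x,y)/\sqrt{q_l(x)q_l(y)}$, set

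$$
\kappa^{l+1}=\sigma_b^2+\tfrac{\sigma_w^2}{2}\sqrt{q_l(x)q_l(y)}\,J(\theta_l),\qquad
\dot\kappa^{l+1}=\sigma_w^2\tfrac{\pi-\theta_l}{2\pi},\qquad
\Theta^{l+1}=\kappa^{l+1}+\Theta^l\dot\kappa^{l+1},
$$

where $J(\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. The posterior variance given a finite set $X$ is

$$
\Sigma(x|X)=\Theta_{xx}-\Theta_{xX}\Theta_{XX}^{-1}\Theta_{Xx}.
$$

**Random network distillation.** Let $u_0$ be the initial predictor and $g$ the target, both with $K$ heads. We call $G=K^{-1/2}(u_0-g)$ the *initial error map*. After gradient flow to convergence at infinite width, the squared error averaged over heads is (Lee et al., 2019; Zanger et al., 2026)

$$
\epsilon_G^2(x|X)=\big|G(x)-\Theta_{xX}\Theta_{XX}^{-1}G(X)\big|^2. \tag{1}
$$

Every map $G:\Omega\to\mathbb R^K$ arises from a target, namely $g=u_0-\sqrt K\,G$. Target engineering is thus the choice of $G$. In *Bayesian RND*, the coordinates of $G$ are independent draws from $\mathcal{GP}(0,\Theta/K)$.

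**Residual measures.** For signed measures on $\Omega$, write $\langle\lambda,\lambda'\rangle=\iint\Theta\,d\lambda\,d\lambda'$, with norm $\|\cdot\|$. Write $G(\lambda)=\int G\,d\lambda$, write $\lambda(f)=\int f\,d\lambda$ for scalar $f$, and let $|\lambda|_1$ be the total variation. The *residual* $\mu_{x,X}$ is $\delta_x$ minus its orthogonal projection onto $\operatorname{span}\{\delta_y:y\in X\}$. Then

$$
\Sigma(x|X)=\|\mu_{x,X}\|^2,\qquad \epsilon_G^2(x|X)=|G(\mu_{x,X})|^2 .
$$

**Uniform calibration.** We say that $G$ has *distortion at most $D$ at size $N$ on $S\subseteq\Omega$* if, for some $a>0$,

$$
a\,\Sigma(x|X)\le\epsilon_G^2(x|X)\le aD\,\Sigma(x|X)\qquad\text{for all }x\in S,\ X\subseteq S,\ 0\le|X|\le N. \tag{2}
$$

The free factor $a$ allows for rescaling of the exploration bonus. Condition (2) covers every rule for collecting data, including rules that depend on $G$.

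## 3 Limits of Target Engineering

We first show that few heads cannot suffice, even on the grid $\Omega_N=\Omega\cap N^{-2}\mathbb Z^d$.

**Theorem 3.1** (Lower bound for arbitrary targets). *Let $N\ge2$ and $D\ge1$. If $G:\Omega\to\mathbb R^K$ has distortion at most $D$ at size $N$ on $\Omega_N$, then*

$$
K\ge c\,\frac ND\log\frac ND .
$$

Counting dimensions does not give this. Any $K+1$ points carry a measure annihilated by $G$, but that measure need not be a residual: the agent chooses the points, and the kernel dictates their weights. The following lemma provides training sets whose weights we control.

Let $e$ be the third coordinate vector, and let $Q=[0,\frac12]^2\times\{0\}^{d-2}$. For $p\in Q$ and $h>0$, put $\nu_p=\delta_{p+he}-\delta_{p-he}$.

**Lemma 3.2** (Close pairs have weights of order one). *There is $c_0\in(0,\frac12]$ with the following property. Suppose that $h\le c_0$ and that $p_1,\dots,p_m\in Q$ satisfy*

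$$
h\max_i\sum_{j\ne i}|p_i-p_j|^{-1}\le c_0. \tag{3}
$$

*Then, for $X=\{p_i\pm he:i\le m\}$,*

$$
\mu_{e,X}-\mu_{-e,X}=\delta_e-\delta_{-e}-\sum_iw_i\nu_{p_i},\qquad c\le w_i\le C. \tag{4}
$$

***Proof sketch of Lemma 3.2 and Theorem 3.1.*** Reflection symmetry reduces (4) to a linear system that is diagonally dominant under (3). Take $h=1/N$, so that order $N$ pairs fit in $Q$. Calibration on one-point training sets forces $|G(\nu_p)|\gtrsim\sqrt h$. A second-moment argument then finds order $N$ admissible pairs whose increments have correlation at least $c\sqrt{\log(N/D)/K}$ with a common direction. By (4) these increments add up, which gives $\sqrt D\gtrsim N\sqrt h\sqrt{\log(N/D)/K}$. See Appendix B.2.

**Corollary 3.3** (Ensembles). *The same bound holds when $\epsilon_G^2$ is replaced by the sample variance of $K+1$ infinitely wide networks with NTK $\Theta$, trained on common labels from arbitrary initial functions $f_1,\dots,f_{K+1}$.*

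***Proof.*** The sample variance has the form (1) with $G=K^{-1/2}(f_i-\bar f)_{i\le K+1}$, where $\bar f$ is the average. This map takes values in a $K$-dimensional subspace. ∎

### 3.1 Selection by the Novelty Signal

The training set in Theorem 3.1 is chosen with knowledge of $G$. For Bayesian RND, one round of access to the scalar signal already causes failure when $K\ll N$.

**Proposition 3.4** (Keeping the steps that increase novelty). *For each $N\ge2$ there is a fixed list of at most $N/2$ pairs $(y_i^-,y_i^+)$ with the following property. Let $G$ be Bayesian RND with any number $K$ of heads. Let $X$ consist of the pairs for which $\epsilon_G^2(y_i^+|\emptyset)>\epsilon_G^2(y_i^-|\emptyset)$. Then $\Sigma(\pm e|X)\asymp1$, but*

$$
\mathbb E\big[\epsilon_G^2(e|X)+\epsilon_G^2(-e|X)\big]\ge cN/K-C .
$$

***Proof sketch.*** Place the pairs in a small patch, on which $G$ points in nearly one direction. The rule keeps the increments aligned with that direction, and Lemma 3.2 adds them. See Appendix B.3.

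If the pairs were kept by independent coin flips, the signal would be exactly unbiased.

## 4 A Target with the Optimal Number of Heads

We next ask whether Theorem 3.1 can be attained. For Bayesian RND, this depends on the domain.

**Proposition 4.1** (Bayesian RND on grids and on the ball). *Let $G$ be Bayesian RND, let $N\ge2$, and let $\eta,\delta\in(0,1)$.*

1. *If $K\ge C\eta^{-2}(N\log N+\log\frac1\delta)$, then with probability at least $1-\delta$, we have $|\epsilon_G^2-\Sigma|\le\eta\Sigma$ for all $x\in\Omega_N$ and $X\subseteq\Omega_N$ with $|X|\le N$.*
2. *For every finite $K$, almost surely, the ratio $\epsilon_G^2(0|\{y\})/\Sigma(0|\{y\})$ has lower limit $0$ and upper limit $\infty$ as $y\to0$.*

***Proof sketch.*** The first claim is a union bound. For the second, residuals at widely separated scales are nearly orthogonal, so they give infinitely many nearly independent chi-squared draws. See Appendix B.3.

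On the grid, then, no target improves on that of Zanger et al. by more than a constant factor in $K$ at fixed distortion. On the ball, their target has infinite distortion even for one training point. A different target removes this defect.

**Theorem 4.2** (A uniformly calibrated target). *For $N\ge2$ and $\eta\in(0,\frac12)$, there is a $\frac12$-Hölder map $G:\Omega\to\mathbb R^K$ with $K\le C\eta^{-3}N\log(N/\eta)$ such that*

$$
(1-\eta)\,\Sigma(x|X)\le\epsilon_G^2(x|X)\le(1+\eta)\,\Sigma(x|X)
$$

*for all $x\in\Omega$ and all $X\subset\Omega$ with $|X|\le N$.*

***Proof sketch.*** A training set may contain clusters at arbitrarily many scales. We show that its residual nevertheless concentrates on scales within a factor $(N/\eta)^C$ of $\operatorname{dist}(x,X)$. We then split the kernel's feature map into frequency bands wider than this range. For each band and each spatial cell, we select a good Gaussian draw separately. Only boundedly many bands and cells matter for any one residual, so the others can share the same heads. See Appendices B.4 and B.5.

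Theorems 3.1 and 4.2 together give the main result.

**Corollary 4.3** (Optimal number of heads). *For every fixed $D>1$, the least number of heads with which some target has distortion at most $D$ at size $N$ on $\Omega$ is of order $N\log N$.*

## 5 Related Work

The closest work is Zanger et al. (2026), whose target adapts the Bayesian ensembles of He et al. (2020). Ciosek et al. (2020) analyze fitted prior networks on fixed data. Jeong et al. (2026) design Fourier targets and identify the limit of infinitely many heads. Yu et al. (2026) prove finite-output bounds for simplified RND models with data in a fixed subspace. We know of no earlier lower bound on the number of heads that covers all targets.

For linear bandits, Janz et al. (2026) show that ensemble sampling with at most $d/2$ members can incur linear regret for any initialization law, and that $O(d\log T)$ members suffice over $T$ rounds. Hwang and Oh (2026) reduce the dependence on $T$. That lower bound uses a whole ball of available feature vectors. Ours concerns a fixed input dimension and grows superlinearly in the sample size. Selecting items by the sign of a noisy score is familiar from adaptive data analysis (Blum and Hardt, 2015). The rule in Proposition 3.4 is modeled on the novelty difference of Zhang et al. (2021).

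Proposition 4.1(1) is the Johnson–Lindenstrauss argument, in the form Magen (2007) used for distances to spans. Reusing coordinates across scales is due to Assouad (1983). Gottlieb and Krauthgamer (2011) combine it with local random projections to preserve snowflaked pairwise distances. Theorem 4.2 follows this scheme and extends it from pairs to distances from spans of $N$ points.

The extension needs decay of interpolation weights, which Hangelbroek et al. (2010) prove for quasi-uniform points. For arbitrary points we use Agmon's (1982) method of weights; related weighted estimates for polyharmonic equations appear in Mayboroda and Maz'ya (2014). The Sobolev nature of the ReLU NTK is known on spheres (Bietti and Bach, 2021; Chen and Xu, 2021), and we prove the version we need.

## 6 Conclusions

The equivalence between the RND signal and the posterior variance extends to arbitrarily chosen data, at a cost of order $N\log N$ heads. Target engineering is needed to achieve this on a continuous domain, and it cannot lower the cost. A variance guarantee with fewer heads must restrict how the data are selected or change the training procedure.

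## A Limitations and Assumptions

All results concern the model (1): infinite width, no observation noise, and training to convergence on all collected data. "Posterior" refers to the GP with kernel $\Theta$, as in Zanger et al. We do not treat smooth activations or $d\le2$.

The order $N\log N$ is sharp for fixed distortion and architecture. We do not claim that the dependence on $\eta$ or $D$ is sharp. The target in Theorem 4.2 is an infinite series whose existence we prove, and we do not study its implementation. It matches variances, but its heads are not claimed to be posterior samples.

## B Proofs

### B.1 Properties of the Kernel

**Lemma B.1** (Regularity). *The kernel is continuous and invariant under orthogonal maps applied to both arguments. On bounded sets,*

$$
|\partial_x^\alpha\partial_y^\beta\Theta(x,y)|\le C_{\alpha\beta}|x-y|^{1-|\alpha|-|\beta|}\qquad(x\ne y,\ |\alpha|+|\beta|\ge1). \tag{5}
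$$

*Moreover, $\Theta(e,p+he)-\Theta(e,p-he)\asymp h$ for $p\in Q$ and small $h>0$.*

*Proof.* Invariance is immediate from the recursion. Write $y=x+t\omega$ with $t\ge0$ and $|\omega|=1$. Put

$$
\Delta_l=q_l(x)q_l(y)-\kappa^l(x,y)^2=q_l(x)q_l(y)\sin^2\theta_l .
$$

We show by induction that $\kappa^l$ is smooth in $(x,t,\omega)$ up to $t=0$, and that $\Delta_l\asymp t^2$ on bounded sets.

Since ReLU is Lipschitz, $q_l(x)+q_l(y)-2\kappa^l(x,y)\le Ct^2$. The determinant $\Delta_l$ is at most $q_l(x)$ times this quantity, which gives the upper bound for every $l$. Lagrange's identity gives $\Delta_1\ge\sigma_b^2\sigma_w^2t^2/d$.

Assume the claim for $l$. Then $\Delta_l/t^2$ is smooth and positive. Hence $\sin\theta_l$, $\cos\theta_l$ and $\theta_l$ are smooth, and $\theta_l\ge ct$. So $\kappa^{l+1}$ is smooth. Adding the bias term cannot decrease the Gram determinant, so $\Delta_{l+1}\ge c(1-J(\theta_l)^2)\ge c\theta_l^2\ge ct^2$.

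It follows that $\Theta(x,y)=\Theta(x,x)+tB(x,t,\omega)$ with $B$ smooth. Derivatives of order $j$ of $t$ and $\omega$ are $O(t^{1-j})$ and $O(t^{-j})$ respectively. This gives (5), and in particular $\Theta$ is locally Lipschitz.

For the last claim, the points $p\pm he$ have equal norms. With norms fixed, $\kappa^{l+1}$ and $\dot\kappa^{l+1}$ are nondecreasing in $\kappa^l$. For small $h$, all $\kappa^l(e,p\pm he)$ are positive, so $\Theta^l>0$ and $\dot\kappa^{l+1}\ge\sigma_w^2/4$. The difference equals $2\sigma_w^2h/d$ at $l=1$, and each layer retains at least $\sigma_w^2/4$ times it. The upper bound follows from the Lipschitz property. ∎

**Scale norms.** Fix an even integer $k>d/2+1$, and write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Define

$$
\|\lambda\|_F^2=\int|\hat\lambda(\xi)|^2\langle\xi\rangle^{-d-1}d\xi,\qquad
[\lambda]_s=\sup\{\lambda(f):\|f(s\,\cdot)\|_{H^k(\mathbb R^d)}\le1\}.
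$$

Since $[\lambda]_s^2\asymp s^d\int|\hat\lambda|^2\langle s\xi\rangle^{-2k}d\xi$, we have

$$
\|\lambda\|_F^2\asymp\sum_{s=2^j\le8}s[\lambda]_s^2,\qquad [\lambda]_s\le Cs^{-1/2}\|\lambda\|_F\quad(0<s\le8). \tag{6}
$$

Suppose that $(x,y)\mapsto H(sx,s'y)$ has all derivatives up to order $k$ in each variable bounded by $A$. Suppose also that the sections of its support in each variable have volume at most $C$. Applying $(1-\Delta)^{k/2}$ in each variable and using Schur's test gives

$$
\Big|\iint H\,d\lambda\,d\lambda'\Big|\le CA\,[\lambda]_s[\lambda']_{s'} . \tag{7}
$$

Let $\chi$ be a smooth, radially nonincreasing function, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\chi_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$. We extend $\langle\cdot,\cdot\rangle$ to measures on $\mathbb R^d$ using the positive semidefinite kernel $\chi(x)\chi(y)\Theta(x,y)$.

**Lemma B.2** (Norm equivalence). *We have $\|\lambda\|\le C\|\lambda\|_F$ for all finite signed measures on $\mathbb R^d$, and $\|\lambda\|\ge c\|\lambda\|_F$ for those on $\Omega$.*

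*Proof.* Split the extended kernel into $\chi(x)\chi(y)\Theta(x,x)$ and the pieces

$$
\chi(x)\chi(y)\big(\Theta(x,y)-\Theta(x,x)\big)\chi_j(x-y),\qquad j\le2 .
$$

The first term is smooth and compactly supported. By (5), the $j$th piece satisfies (7) with $s=s'=2^j$ and $A=C2^j$. Summing and using (6) proves the upper bound.

For the lower bound, note that $\dot\kappa^{l+1}=\sigma_w^2\big(\frac14+\frac1{2\pi}\arcsin(\cos\theta_l)\big)$, and that $\arcsin$ has nonnegative Taylor coefficients. The Schur product theorem gives $\Theta^{l+1}\succeq\frac{\sigma_w^2}4\Theta^l$ and $\Theta^2\succeq\sigma_b^2\dot\kappa^2$, where superscripts denote layers.

Now $\dot\kappa^2(x,y)/\sigma_w^2$ is the probability that a first-layer unit is active at both points. Its active set is $\{\omega\cdot x>t\}$, where $\omega$ is uniform and $t$ is independent with a positive continuous density. Hence

$$
\|\lambda\|^2\ge c\int_{S^{d-1}}\int_{-2}^2\lambda(\{\omega\cdot x>t\})^2\,dt\,d\omega .
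$$

The range $t<-1$ controls the squared mass $\lambda(1)^2$. The right side therefore also controls the same integral for $\lambda^\circ=\lambda-\lambda(1)\delta_0$, whose integrand vanishes for $|t|>1$. By Plancherel's theorem in $t$, that integral equals $c\int|\widehat{\lambda^\circ}|^2|\xi|^{-d-1}d\xi$. Together these bounds control $\|\lambda\|_F^2$. ∎

The form thus extends continuously to $H^{-(d+1)/2}(\mathbb R^d)$.

Call a smooth function $f$ an *$s$-bump* if it is supported in a ball of radius $Cs$ and $|\partial^\alpha f|\le Cs^{-|\alpha|}$ for $|\alpha|\le k$. For $\lambda$ on $\Omega$ and $s\le8$, every $s$-bump satisfies

$$
|\lambda(f)|\le C[\lambda]_s\le Cs^{-1/2}\|\lambda\|. \tag{8}
$$

In particular, $|\lambda(1)|\le C\|\lambda\|$. Test against a bump equal to $1$ at $x$ and $0$ at the other atoms for lower bounds, and use the Lipschitz property for upper bounds. This gives

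$$
\|\delta_x\|\asymp1,\qquad\|\delta_x-\delta_y\|^2\asymp|x-y|,\qquad\Sigma(x|X)\asymp\operatorname{dist}(x,X)\quad(X\neq\emptyset). \tag{9}
$$

### B.2 The Lower Bound

#### B.2.1 Proof of Lemma 3.2

Reflection in the third coordinate is an isometry that preserves $X$. The measure $\delta_e-\delta_{-e}$ is odd under this reflection, so its projection is odd and equals $\sum_iw_i\nu_{p_i}$ for some $w$. The weights solve $Mw=b$, where

$$
M_{ij}=\langle\nu_{p_i},\nu_{p_j}\rangle,\qquad b_i=2\big(\Theta(e,p_i+he)-\Theta(e,p_i-he)\big).
$$

By (9) and Lemma B.1, $M_{ii}\asymp h\asymp b_i$. Integrating (5) along the two segments gives $|M_{ij}|\le Ch^2/|p_i-p_j|$ for $i\ne j$. By (3),

$$
|w_i-b_i/M_{ii}|\le Cc_0\max_j|w_j| .
$$

For small $c_0$, this first gives $\max_j|w_j|\le C$, and then $w_i\ge c$. ∎

#### B.2.2 Proof of Theorem 3.1

Rescale so that $a=1$, and put $\beta=\sqrt{D/N}$. Since $K\ge1$, we may assume that $\beta$ is below a small constant. In particular $N$ is large. Take $h=1/N$, and let $\bar p$ denote $p\in Q$ rounded down coordinatewise to the grid.

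*Step 1: increments are large.* Since $\Sigma\le C$, condition (2) gives $|G(\mu_{x,X})|\le C\sqrt D$ for all admissible $x,X$. The case $X=\emptyset$ bounds $|G(x)|$.

The residual of $\bar p+he$ given $\{\bar p-he\}$ is $\nu_{\bar p}+O(h)\delta_{\bar p-he}$. By (2) and (9),

$$
|G(\nu_{\bar p})|\ge c\sqrt h-Ch\sqrt D=\sqrt h\,(c-C\beta)\ge c'\sqrt h .
$$

Define the piecewise constant unit vector field $U(p)=G(\nu_{\bar p})/|G(\nu_{\bar p})|$.

*Step 2: aligned increments have small capacity.* For bounded measurable $f\ge0$ on $Q$, let

$$
I(f)=\iint\frac{f(p)f(p')}{|p-p'|}\,dp\,dp' ,
$$

with integration against area. Let $\operatorname{cap}(S)$ be the supremum of $1/I(f)$ over bounded probability densities on $S$, and $0$ if $S$ has area $|S|=0$. Comparison with a disc gives

$$
\int_S|p-p'|^{-1}dp'\le C|S|^{1/2},\qquad\text{hence}\qquad\operatorname{cap}(S)\ge c|S|^{1/2}. \tag{10}
$$

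We claim that, for every unit vector $v$ and every $\tau>0$,

$$
\operatorname{cap}\{p:U(p)\cdot v\ge\tau\}\le C\beta/\tau . \tag{11}
$$

We may assume $\tau\le1$. Let $f$ be a bounded probability density on this set. Put $I=I(f)\ge1$ and $m=\lfloor c_0N/(4I)\rfloor$. If $m=0$, then $1/I\le C/N\le C\beta$.

Otherwise, draw $m$ independent points from $f$. Some outcome has $\sum_{i\ne j}|p_i-p_j|^{-1}\le m^2I$. At least half of its points satisfy

$$
\sum_{j\ne i}|p_i-p_j|^{-1}\le2mI\le c_0N/2 .
$$

Keep these points. They are $2/N$-separated, so rounding shrinks their distances by at most a factor $2$. The rounded points satisfy (3) and define $X\subset\Omega_N$ with $|X|\le N$.

Apply $G$ to (4) and take the inner product with $v$. Step 1 gives $cm\tau\sqrt h\le C\sqrt D$. Since $m\ge cN/I$, we obtain $1/I\le C\beta/\tau$. This proves (11).

*Step 3: a random direction.* Put $t=\sqrt{\log(1/\beta)}\ge2$ and $P=\Pr(\mathcal N(0,1)\ge t)$, so that $P\ge c\beta^{1/2}/t$. For $Z\sim\mathcal N(0,I_K)$, define

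$$
f_Z(p)=P^{-1}\mathbf 1\{U(p)\cdot Z\ge t\},\qquad\text{so that}\qquad\mathbb E\int f_Z=\tfrac14 .
$$

If $U(p)\cdot U(p')\le t^{-2}$, then $\mathbb E f_Z(p)f_Z(p')\le C$. To see this, Slepian's inequality reduces to correlation exactly $t^{-2}$. The joint density at $z\in\mathbb R^2$ is then at most $C\exp(-|z|^2/(2+2t^{-2}))$. By Mills' ratio, its integral over $[t,\infty)^2$ is at most $CP^2$.

For all other pairs, $\mathbb Ef_Z(p)f_Z(p')\le1/P$. For fixed $p$, (10) and (11) with $v=U(p)$ show that the set $S_p$ of such $p'$ has $|S_p|^{1/2}\le C\beta t^2$. Using (10) again,

$$
\mathbb E I(f_Z)\le C+C\beta t^2/P\le C+C\beta^{1/2}t^3\le C .
$$

Finally, (11) with $v=Z/|Z|$ and $\tau=t/|Z|$ gives $(\int f_Z)^2\le C\beta t^{-1}|Z|\,I(f_Z)$. By Cauchy–Schwarz,

$$
\tfrac1{16}=\Big(\mathbb E\int f_Z\Big)^2\le C\beta t^{-1}\,\mathbb E|Z|\;\mathbb EI(f_Z)\le C\beta t^{-1}\sqrt K .
$$

Thus $K\ge ct^2/\beta^2=\frac c2\,(N/D)\log(N/D)$. ∎

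### B.3 Bayesian RND

Here $G(\lambda)\sim\mathcal N(0,\|\lambda\|^2I_K/K)$. We use the standard bound

$$
\Pr\big(|\chi_K^2/K-1|>\eta\big)\le2e^{-K\eta^2/8},\qquad 0<\eta<1. \tag{12}
$$

#### B.3.1 Proof of Proposition 3.4

Let $q=\lfloor\sqrt{N/2}\rfloor$ and $m=q^2$. Place the $p_i$ on a $q\times q$ grid of spacing $\rho/q$ in $[0,\rho]^2\subset Q$, with $\rho$ chosen below. Then $\sum_{j\ne i}|p_i-p_j|^{-1}\le Cm/\rho$. With $h=c\rho/m$, Lemma 3.2 applies to every subset of the pairs $y_i^\pm=p_i\pm he$, with constants independent of $\rho$. Also $\Sigma(\pm e|X)\asymp1$ by (9).

Put $V_i=G(\nu_{p_i})$, $A_i=G(y_i^+)+G(y_i^-)$ and $A=2G(0)$. Odd and even measures are orthogonal, so $(V_i)_i$ is independent of $(A,(A_i)_i)$. Pair $i$ is kept exactly when $A_i\cdot V_i>0$. Writing hats for unit vectors,

$$
\hat A\cdot\sum_{i\text{ kept}}w_iV_i\ \ge\ c\sum_{i\le m}(\hat A_i\cdot V_i)_+-C\sum_{i\le m}|(\hat A-\hat A_i)\cdot V_i| .
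$$

The right side has expectation at least $\sqrt{h/K}\sum_i\big(c-C\,\mathbb E|\hat A-\hat A_i|\big)$.

We have $|\hat A-\hat A_i|\le\min(2,\,2|A-A_i|/|A|)$ and $\mathbb E|A-A_i|\le C\sqrt\rho$. Chernoff's bound gives $\Pr(|A|\le\rho^{1/4})\le C\rho^{1/4}$ uniformly in $K$. Therefore $\mathbb E|\hat A-\hat A_i|\le C\rho^{1/4}$.

Fix $\rho$ to be a small constant. Then (4) gives $\mathbb E|G(\mu_{e,X})-G(\mu_{-e,X})|\ge c\sqrt{N/K}-C$, and Jensen's inequality finishes the proof. ∎

#### B.3.2 Proof of Proposition 4.1

The first claim follows from (12) and a union bound over at most $(|\Omega_N|+1)^{N+1}\le e^{CN\log N}$ residuals.

For the second, take nonzero $y_n\to0$, and let $v_n$ be $\mu_{0,\{y_n\}}$ normalized. By (9) and the Lipschitz property, $\langle v_n,\delta_z\rangle=O(|y_n|^{1/2})$ for every $z\in\Omega$. We can therefore pass to a subsequence in which the projection of $v_n$ onto the span of its predecessors has norm at most $2^{-n}$.

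Gram–Schmidt gives orthonormal $v_n'$ with $\|v_n-v_n'\|\le2^{1-n}$. The vectors $G(v_n')$ are independent with law $\mathcal N(0,I_K/K)$, and $G(v_n)-G(v_n')\to0$ almost surely. Both limits follow. ∎

### B.4 Residuals Concentrate on Few Scales

For $p\in\Omega$, let $A_j=\{y:2^{j-1}\le|y-p|\le2^{j+1}\}$.

**Lemma B.3** (Localization). *Let $\lambda$ be finitely supported in $\Omega$. For $j\le1$, let $f_j$ be a $2^j$-bump supported in $A_j$, and put $\lambda_j=f_j\lambda-\lambda(f_j)\delta_p$. Then $\sum_j\|\lambda_j\|^2\le C\|\lambda\|^2$.*

*Proof.* By (6) and Lemma B.2, it suffices to bound $\sum_j\sum_ss[\lambda_j]_s^2$, where $s\le8$ is dyadic.

For $s\le2^j$, we have $[\lambda_j]_s\le[f_j\lambda]_s+C[\lambda]_{2^j}$. The annuli have bounded overlap, so Leibniz's rule gives

$$
\Big\|\sum_{j:2^j\ge s}f_j(s\,\cdot)\varphi_j\Big\|_{H^k}^2\le C\sum_j\|\varphi_j\|_{H^k}^2 .
$$

By duality, $\sum_{j:2^j\ge s}[f_j\lambda]_s^2\le C[\lambda]_s^2$.

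For $s>2^j$, take $\varphi$ with $\|\varphi(s\,\cdot)\|_{H^k}\le1$, and put $\psi(y)=\varphi(p+2^jy)-\varphi(p)$. Sobolev embedding gives $|\nabla\psi|\le C2^j/s$. Scaling gives $\|\nabla^k\psi\|_{L^2}\le C(2^j/s)^{k-d/2}\le C2^j/s$. Hence $\|\psi\|_{H^k(B(0,2))}\le C2^j/s$. Since $\lambda_j(\varphi)=\lambda\big(f_j(\varphi-\varphi(p))\big)$, we get $[\lambda_j]_s\le C(2^j/s)[\lambda]_{2^j}$.

Summing the geometric series bounds the double sum by $C\sum_ss[\lambda]_s^2\le C\|\lambda\|^2$. ∎

Now let $X\ne\emptyset$ and $x\notin X$. Put $\mu=\mu_{x,X}$ and $r=\operatorname{dist}(x,X)$. For $p\in X$, write $\chi_j^p=\chi_j(\cdot-p)$ and define

$$
\mu_j=\chi_j^p\mu-\mu(\chi_j^p)\delta_p\quad(j\le1),\qquad\mu_2=\mu(1)\delta_p .
$$

Only finitely many of these measures are nonzero, and their sum is $\mu$.

**Lemma B.4** (Decay across scales). *There is a constant $\gamma\in(0,\frac14]$ such that, with $j_0=\lfloor\log_2|x-p|\rfloor$,*

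$$
\|\mu_j\|\le C\sqrt r\;2^{-\gamma|j-j_0|}\qquad(j\le2).
$$

*Proof.* We first show that

$$
|\langle\mu_i,\mu_j\rangle|\le C2^{-|i-j|/2}\|\mu_i\|\|\mu_j\|. \tag{13}
$$

By symmetry and Cauchy–Schwarz, we may assume $i\le j-5$. Let $\tilde\chi_j$ be a $2^j$-bump equal to $1$ on $A_j$ and supported in $2^{j-2}\le|y-p|\le2^{j+2}$.

If $j\le1$, both measures have mass zero. Their inner product is then the integral against $\mu_j\otimes\mu_i$ of

$$
\tilde\chi_j(y)\tilde\chi_i(z)\Big(\big[\Theta(y,z)-\Theta(y,p)\big]-\big[\Theta(p,z)-\Theta(p,p)\big]\Big).
$$

By (5), the derivative $\partial_y^\alpha\partial_z^\beta$ of each bracket is $O(2^i2^{-j|\alpha|}2^{-i|\beta|})$ on the support. So (7) applies with $A=C2^i$, and (8) gives (13).

If $j=2$, apply (8) to $\mu_i$ and the $2^i$-bump $2^{-i}\tilde\chi_i\,(\Theta(p,\cdot)-\Theta(p,p))$. This again gives (13).

Next put $\omega_j=2^{\gamma|j-j_0|}$, $\lambda=\sum_{j\le2}\omega_j\mu_j$ and $S=\sum_{j\le2}\omega_j^2\|\mu_j\|^2<\infty$. The functions

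$$
f_j=\omega_j\chi_j^p\Big/\sum_{i\in\mathbb Z}\omega_i\chi_i^p\qquad(j\le1)
$$

are $2^j$-bumps, uniformly in $\gamma\le\frac14$. They give $\lambda_j=\omega_j\mu_j$ in Lemma B.3. Also $\omega_2\mu_2=\lambda(1)\delta_p$. Hence $S\le C\|\lambda\|^2$.

On the other hand,

$$
\|\lambda\|^2=\Big\langle\sum_j\omega_j^2\mu_j,\ \mu\Big\rangle-\frac12\sum_{i,j}(\omega_i-\omega_j)^2\langle\mu_i,\mu_j\rangle .
$$

The measure $\sum_j\omega_j^2\mu_j$ is supported on $X\cup\{x\}$ and has weight at most $C$ at $x$. Since $\mu$ is orthogonal to all measures on $X$, the first term is at most $C\|\mu\|^2\le Cr$.

For the second term, use $(\omega_i-\omega_j)^2\le\gamma^2|i-j|^22^{\gamma|i-j|}\omega_i\omega_j$ and (13). Its absolute value is at most $C\gamma^2S$. Thus $S\le Cr+C\gamma^2S$, with $C$ independent of $\gamma$. A small enough $\gamma$ gives $S\le Cr$. ∎

Call a measure $\nu$ on $\Omega$ *$T$-tame* if it has at most $N+1$ atoms and there is $\ell\in(0,2]$ such that

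$$
\operatorname{diam}\operatorname{supp}\nu\le\ell,\qquad|\nu|_1\sqrt\ell\le T\|\nu\|,\qquad\nu(1)=0\ \text{ unless }\ \ell=2 .
$$

Let $\|\lambda\|_\flat$ be the supremum of $\lambda(f)$ over functions on $\Omega$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^{1/2}$. By (9), $\|\lambda\|\le C\|\lambda\|_\flat$.

**Lemma B.5** (Residuals are nearly tame). *For $N\ge2$ and small $\eta>0$, every residual $\mu$ with $|X|\le N$ satisfies $\|\mu-\nu\|_\flat\le\eta\|\mu\|$ for some $(N/\eta)^C$-tame measure $\nu$.*

*Proof.* The cases $X=\emptyset$ and $x\in X$ are immediate, so we keep the notation above.

*Step 1: small bumps.* We claim that every $t$-bump $f$ with $t\le r$ satisfies

$$
|\mu(f)|\le C(r/t)^{1/2-\gamma}. \tag{14}
$$

If its support misses $X$, then $|\mu(f)|=|f(x)|\le C$. Otherwise, decompose $\mu$ around a point $p\in X\cap\operatorname{supp}f$. We have

$$
|\mu_j(f)|\le C\|\mu_j\|\max(t,2^j)^{-1/2}.
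$$

For $j=2$ this is clear, and for $2^j\le Ct$ it is (8). In the remaining cases $f$ vanishes on $A_j$, so $\mu_j(f)=-f(p)\mu_j(\tilde\chi_j)$ and (8) applies again.

Since $2^{j_0}\ge r/2$, Lemma B.4 gives $\|\mu_j\|\le C\sqrt r\,(2^j/r)^\gamma$. Summing over $j$ proves (14).

*Step 2: spanning trees.* Let $\lambda$ have mass zero and be supported on a set $Y\subset\Omega$ of at most $N+1$ points. Take a minimum spanning tree of $Y$, with edges $(y_i,y_i')$ of lengths $\ell_i$. Let $S_i$ be the component containing $y_i$ after edge $i$ is deleted. Then

$$
\lambda=\sum_i\lambda(S_i)(\delta_{y_i}-\delta_{y_i'}),\qquad\operatorname{dist}(S_i,Y\setminus S_i)=\ell_i .
$$

For $t\le\ell_i$, take a lattice partition of unity by $t$-bumps with supports of diameter less than $t$. At most $CN$ of them meet $S_i$, and their sum equals $\mathbf 1_{S_i}$ on $Y$. Hence

$$
|\lambda(S_i)|\le CN\sup\{|\lambda(f)|:f\text{ a }t\text{-bump}\}. \tag{15}
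$$

Taking $t=\ell_i$ and using (8) gives $\|\lambda\|_\flat\le CN^2\|\lambda\|$. This last bound also holds for nonzero mass, since $|\lambda(1)|\le C\|\lambda\|$.

*Step 3: removing large scales.* Let $M\ge2$, and decompose $\mu$ around a point $p\in X$ nearest to $x$. Put $j_1=\min(2,\lfloor\log_2(rM)\rfloor)$ and $\mu'=\sum_{j\le j_1}\mu_j$. Lemma B.4 and Step 2 give

$$
\|\mu-\mu'\|_\flat\le CN^2M^{-\gamma}\sqrt r .
$$

We can write $\mu'=m\delta_p+\lambda$, where $|m|\le C$, $m=0$ unless $j_1=2$, and

$$
\lambda=\psi\mu-\mu(\psi)\delta_p,\qquad\psi=\chi\big(2^{-\min(j_1,1)}(\cdot-p)\big).
$$

The function $\psi$ is a bump of scale at least $r$. So $|\mu(\psi)|\le C$ by (8), and $\lambda$ also satisfies (14). The set $Y=\operatorname{supp}\lambda\cup\{p\}$ has diameter at most $\ell:=\min(2,2^{j_1+2})\le4rM$.

*Step 4: removing small scales.* Put $s=r/M$, and use the tree of Step 2 for $\lambda$. By (14) and (15),

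$$
|\lambda(S_i)|\le CN\big(r/\min(\ell_i,s)\big)^{1/2-\gamma}.
$$

The edges shorter than $s$ split $Y$ into connected components. Let $\pi$ map each component to one of its points, so that $|y-\pi y|\le Ns$. Define

$$
\nu=m\delta_p+\sum_{i:\ell_i\ge s}\lambda(S_i)(\delta_{\pi y_i}-\delta_{\pi y_i'}).
$$

Then

$$
\|\mu'-\nu\|_\flat\le\sum_{\ell_i<s}|\lambda(S_i)|\sqrt{\ell_i}+2\sqrt{Ns}\sum_{\ell_i\ge s}|\lambda(S_i)|\le CN^{5/2}M^{-\gamma}\sqrt r .
$$

Also $|\nu|_1\le CN^2\sqrt M$, so $|\nu|_1\sqrt\ell\le CN^2M\sqrt r$.

Recall that $\|\mu\|\asymp\sqrt r$. Taking $M$ to be a large constant power of $N/\eta$ gives $\|\mu-\nu\|_\flat\le\eta\|\mu\|$. For small $\eta$ this implies $\|\nu\|\ge c\sqrt r$, so $\nu$ is $CN^2M$-tame. ∎

### B.5 Proof of Theorem 4.2

It suffices to obtain relative error $C\eta$ for small $\eta$. Let $T=(N/\eta)^C$ be as in Lemma B.5. By (9), we may enlarge it so that $T\ge N$ and all measures $\delta_x$ and $\delta_x-\delta_y$ are $T$-tame. Put

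$$
R=(T/\eta)^2,\qquad\Lambda=R^{1/\eta},\qquad W(u)=\cos(\pi u/2)\,\mathbf 1\{|u|\le1\}.
$$

The function $W$ is Lipschitz, and $\sum_{i\in\mathbb Z}W(u-i)^2=1$.

*Step 1: frequency bands.* For $i\ge0$, let $\Phi_i(\lambda)\in H^{-(d+1)/2}$ have Fourier transform $W(\log_\Lambda\langle\xi\rangle-i)\hat\lambda(\xi)$.

Let $\nu$ be $T$-tame, with scale $\ell=2\Lambda^{-u}$ and $u\ge0$. The frequencies with $\langle\xi\rangle\notin[\Lambda^u/R,\,\Lambda^uR]$ contribute at most

$$
C|\nu|_1^2\,\ell/R\le C\eta^2\|\nu\|^2
$$

to $\|\nu\|_F^2$. For high frequencies this follows from $|\hat\nu|\le|\nu|_1$. Low frequencies occur only if $\ell<2$, and then $|\hat\nu(\xi)|\le|\nu|_1\ell|\xi|$.

At all other frequencies, $|\log_\Lambda\langle\xi\rangle-u|\le\eta$. Lemma B.2 therefore gives

$$
\|\Phi_i(\nu)-W(u-i)\nu\|\le C\eta\|\nu\|\qquad(i\ge0). \tag{16}
$$

*Step 2: one band on one cell.* Fix $i$, and put $\Psi(x)=\Lambda^{i/2}\Phi_i(\delta_{\Lambda^{-i}x})$ for $x\in\mathbb R^d$. Integrating over the band gives

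$$
\|\Psi(x)\|\le C\Lambda^{1/2},\qquad\|\partial^\alpha\Psi(x)\|\le C_\alpha\Lambda^{|\alpha|-1/2}\quad(|\alpha|\ge1).
$$

For $n\in\mathbb Z^d$, let $Q_n=\Lambda^5(n+[-2,2]^d)$. On $Q_n$, let $F_n$ have $K_0$ independent centered Gaussian coordinates with covariance $\langle\Psi(x),\Psi(y)\rangle/K_0$. The covariance is smooth, so $F_n$ has a smooth version. By Sobolev embedding and Markov's inequality, $\|F_n\|_{C^2(Q_n)}\le\Lambda^{C_1}$ with probability at least $3/4$, for a constant $C_1\ge1$.

Put $\varsigma=\Lambda^{-C_1-4}$, and take a $\varsigma$-net of $Q_n$ with at most $\Lambda^C$ points. Consider two families of functionals:

- measures with at most $N+1$ atoms in the net and weights in $\varsigma\mathbb Z\cap[-1,1]$;
- first partial derivatives at net points.

There are at most $e^{CN\log\Lambda}$ of them. Take $K_0=\lceil C\eta^{-2}N\log\Lambda\rceil$. By (12), with probability at least $3/4$, each functional has the same norm on $F_n$ as on $\Psi$, up to a factor $1\pm\eta$. Fix a realization in both events.

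Rounding the atoms and weights of a measure with $|\lambda|_1=1$ changes $F_n(\lambda)$ and $\Psi(\lambda)$ by at most $CN\varsigma\Lambda^{C_1}\le C\Lambda^{-2}$. Thus every $\lambda$ on $Q_n$ with at most $N+1$ atoms satisfies

$$
\big||F_n(\lambda)|-\|\Psi(\lambda)\|\big|\le\eta\|\Psi(\lambda)\|+C\Lambda^{-2}|\lambda|_1 . \tag{17}
$$

Taking $\lambda=\delta_x$ gives $|F_n|\le C\Lambda^{1/2}$. The derivative functionals and the $C^2$ bound give $\operatorname{Lip}F_n\le C\Lambda^{1/2}$. Each realization is chosen separately, so no union bound over $i$ or $n$ is needed.

*Step 3: joining the cells.* Let $\zeta_n(x)=\prod_{a=1}^dW(\Lambda^{-5}x_a-n_a)$. Then $\sum_n\zeta_n^2=1$ and $\operatorname{Lip}\zeta_n\le C\Lambda^{-5}$. At each point, at most one $\zeta_n$ in each parity class of $n$ is nonzero. Define

$$
F=\bigoplus_{b\in\{0,1\}^d}\ \sum_{n\equiv b\ (\mathrm{mod}\ 2)}\zeta_nF_n .
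$$

Both $|F|$ and $\operatorname{Lip}F$ are at most $C\Lambda^{1/2}$.

Let $\lambda$ have at most $N+1$ atoms, one of them $x_0$, and support of diameter at most $2\Lambda^2$. Only boundedly many $\zeta_n$ are nonzero somewhere on the support, and for each of them the support lies in $Q_n$. Replacing $\zeta_n$ by $\zeta_n(x_0)$ changes $F(\lambda)$ by at most $C\Lambda^{-5/2}|\lambda|_1$.

The resulting vector has squared norm $\sum_n\zeta_n(x_0)^2|F_n(\lambda)|^2$, which is a convex combination. Hence (17) holds for such $\lambda$ with $F$ in place of $F_n$.

*Step 4: joining the bands.* Let $G_i(x)=\Lambda^{-i/2}F(\Lambda^ix)$, where $F$ is the map built for band $i$. Then

$$
|G_i|\le C\Lambda^{(1-i)/2},\qquad\operatorname{Lip}G_i\le C\Lambda^{(1+i)/2}. \tag{18}
$$

Define

$$
G=\bigoplus_{b=0}^3\ \sum_{i\ge0,\ i\equiv b\ (\mathrm{mod}\ 4)}G_i .
$$

The series converge uniformly, and $G$ has $2^{d+2}K_0\le C\eta^{-3}N\log(N/\eta)$ coordinates.

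Let $\nu$ be $T$-tame with $\ell=2\Lambda^{-u}$. For $i\ge u+2$, use the first bound in (18). For $i\le u-2$, the mass of $\nu$ is zero, so use the second. Together,

$$
\sum_{|i-u|\ge2}|G_i(\nu)|\le C\Lambda^{-1/2}|\nu|_1\sqrt\ell\le C\eta\|\nu\| .
$$

For $|i-u|<2$, the support of $\nu$ dilated by $\Lambda^i$ has diameter at most $2\Lambda^2$. Step 3 applies, with additive error

$$
C\Lambda^{-i/2-2}|\nu|_1\le C\Lambda^{-1}|\nu|_1\sqrt\ell\le C\eta\|\nu\| .
$$

With (16), this gives $\big||G_i(\nu)|-W(u-i)\|\nu\|\big|\le C\eta\|\nu\|$. There are at most four such indices, and they lie in different direct summands. Since $\sum_{i\ge0}W(u-i)^2=1$,

$$
\big||G(\nu)|-\|\nu\|\big|\le C\eta\|\nu\|\qquad\text{for every $T$-tame }\nu. \tag{19}
$$

*Step 5: all residuals.* Apply (19) to $\delta_x$ and $\delta_x-\delta_y$. By (9), $|G(x)|\le C$ and $|G(x)-G(y)|\le C|x-y|^{1/2}$ on $\Omega$. Testing against unit vectors gives $|G(\lambda)|\le C\|\lambda\|_\flat$.

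For a residual $\mu$ with $|X|\le N$, take $\nu$ from Lemma B.5. Then

$$
\big||G(\mu)|-\|\mu\|\big|\le\big||G(\nu)|-\|\nu\|\big|+C\|\mu-\nu\|_\flat\le C\eta\|\mu\| .
$$

Squaring, and replacing $\eta$ by a small constant multiple of itself, proves the theorem. ∎
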